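\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\A{\mathcal{A}}
\newcommand\Z{\mathcal{Z}}
\newcommand\eps{\epsilon}
\DeclareMathOperator{\val}{val}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{deff}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[Dimension-Free Optimal Switching]{Optimal Switching with Exogenous Prices and a Fixed Number of Regimes: A Dimension-Free Quasi-Polynomial Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the cost of solving optimal switching problems by simulation. The market state is an arbitrary exogenous process, known only through a conditional simulator. Payoffs are bounded and the number of switches is unrestricted. For every fixed number $q$ of regimes and $T$ dates, we compute the value within $\eps$, and an $\eps$-optimal strategy, using $\exp(O_q(\log^{4q}(T/\eps)))$ simulator calls and arithmetic operations. The dimension does not enter, whereas earlier bounds of this generality are exponential in $T$. The same bound, times a polynomial in the number of action profiles, holds for implementing a correlated $\eps$-equilibrium of a multi-player switching game. Here the price impact must be either instantaneous, or monotone with finitely many states that are counted in $q$, and the equilibrium need not be subgame perfect. The restriction on $q$ cannot be dropped: with $O(T^2)$ regimes, constant accuracy costs at least $2^{T-1}$.
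\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the computational complexity of \emph{optimal switching} and of the games built from it. A producer observes a random market and moves among finitely many operating regimes, paying for each change. Ludkovski \cite{Lud} placed two such producers in an emissions market and constructed correlated equilibria of the resulting switching game. Since grid methods break down when prices have many factors, he proposed a regression Monte Carlo scheme. He also pointed to finer sets of regimes and to more than two producers as natural extensions. This leaves a basic question. Can such problems be solved from a simulator, with a guaranteed error, at a cost that is exponential neither in the dimension nor in the number of dates?

We show that they can when the market state is exogenous and the number $q$ of regimes is fixed. Our key result, Theorem \ref{thm:main}, gives the value within $\eps$ and an $\eps$-optimal strategy at cost
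\begin{equation}\label{eq:headline}
\exp\bigl(C_q\log^{4q}(T/\eps)\bigr),
\end{equation}
where $T$ is the number of dates and one-period profits and costs are bounded by one. We use no smoothness, transition density, basis functions, discounting or lower bound on switching costs. The producer may switch at every date. The theorem covers any Markov decision problem with $q$ controlled states, finitely many actions and an arbitrary uncontrolled input.

Theorem \ref{thm:game} carries this bound to switching games with any number of producers, up to a factor polynomial in the number of action profiles. The producers may interact arbitrarily through their current regimes, or monotonically through a finite-state price impact. The equilibrium uses a mediator who remembers its recommendations, and it need not be subgame perfect. Theorem \ref{thm:lower} shows that no analogue of \eqref{eq:headline} holds when the number of regimes is of order $T^2$. These are complexity results; the constants are too large for direct numerical use.

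Two lines of research lead to our question. The first develops numerical methods for switching, by regression \cite{ACLP,CL} or by duality and neural networks \cite{YW}. Its guarantees depend on the dimension or on an approximating class of functions, or concern expressivity rather than running time. The second seeks bounds that hold for every simulator. Sparse sampling \cite{KMN} and its version for games \cite{KMS} are dimension-free but exponential in the horizon. The multilevel method of \cite{BJKK} is polynomial in $1/\eps$ for a fixed discount factor. Planning with hindsight exploits exogenous inputs but in general has a bias \cite{Sin}. The closest work is that of Goldberg and Chen \cite{GC}, who solve optimal stopping with payoffs in $[0,1]$ at cost $\exp(O(\eps^{-2}))T^{O(1/\eps)}$. Chen \cite{Chen} extends their approach to a limited number of moves. To our knowledge, no bound subexponential in $T$ and $1/\eps$ was available for unrestricted switching among three or more regimes.

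The main idea is to remove one regime at a time. Because the market is exogenous, any strategy can be compared with a reference strategy on the same market path. While the two are apart, the first has only $q-1$ regimes available. The difficulty is that these excursions compete for the same dates. We settle the competition by charging tolls on dates, and show that logarithmically many rounds of toll increases suffice. Multiplicative price updates come from algorithms for packing and covering programs \cite{GK,LN,Young}; here they act on adapted processes and drive an induction on $q$. We also use the supersolution iteration of Chen and Glasserman \cite{CG}, and the construction of correlated equilibria from minmax values due to Solan and Vieille \cite{SV}.

Section \ref{sec:model} sets out the model. Section \ref{sec:single} solves the problem of a single producer and ends with Theorem \ref{thm:main}. Section \ref{sec:game} treats the game, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conclusion} discusses what remains open.

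\section{Switching in a Simulated Market}\label{sec:model}

\subsection{Market Dynamics and Cost of Computation}
The market state $(X_t)_{t=0}^T$ is a Markov chain on a standard Borel space, and no decision affects its law. We let $X_t$ record the date and the whole past, so the Markov property is no restriction. Write $\E_t$ for conditional expectation given $X_t$. All functions are measurable.

An algorithm pays one unit for each of the following: an independent draw of $X_{t+1}$ given $X_t=x$, an evaluation of a function in the model, a uniform random number, and an arithmetic operation or comparison. Storing states is free, as in \cite{GC}. The dimension therefore matters only through the actual expense of one draw or evaluation. All cost bounds are worst-case bounds.

\subsection{Optimization Objective}
A \emph{switching problem} has regimes $[n]=\{1,\ldots,n\}$ and a finite set of actions. At date $t<T$, a producer in regime $i$ observes $X_t$ and chooses an action $a$. She receives $r(X_{t+1},i,a)$ and moves to
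\[
F(X_{t+1},i,a)\in[n]\cup\{\dagger\}.
\]
The exit state $\dagger$ is absorbing and pays nothing. The problem is \emph{conservative} if $F$ never equals $\dagger$. Its values satisfy $V_T=0$, $V_t(\dagger)=0$ and
\begin{equation}\label{eq:bellman}
V_t(i)=\max_a Q_t(i,a),\qquad
Q_t(i,a)=\E_t\bigl[r(X_{t+1},i,a)+V_{t+1}(F(X_{t+1},i,a))\bigr].
\end{equation}

The \emph{classical} switching problem is conservative. Its action is the next regime, and its reward is $\pi(X_t,a)-K(X_t,i,a)$ for a profit $\pi$ and a switching cost $K$. Random regime transitions are included by adding an independent uniform variable to $X_{t+1}$. Action sets that depend on the state are included by repeating actions.

The \emph{regret} of an action is $V_t(i)-Q_t(i,a)\ge0$. Consider a strategy with regimes $I_t$, rewards $r_t$ and regrets $\Delta_t$. For stopping times $s\le m\le T$, optional sampling gives
\begin{equation}\label{eq:regret}
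V_s(I_s)=\E_s\Bigl[\sum_{s\le t<m}(r_t+\Delta_t)+V_m(I_m)\Bigr].
\end{equation}

\subsection{The Switching Game}\label{sec:gamemodel}
There are finitely many producers. Producer $k$ has a finite set $\A_k$ of at least two regimes. A variable $z_t$ in a finite set $\Z$ records the lasting impact of past production. At date $t<T$ the producers observe $X_t$, $z_t$ and all past choices. They then choose regimes $u_k(t)$ simultaneously. Producer $k$ earns
\[
\pi_k(X_t,z_t,u(t))-K_k(X_t,u_k(t-1),u_k(t)),\qquad |\pi_k|\le1,\quad |K_k|\le1,
\]
and $z_{t+1}=f(X_t,z_t,u(t))$. Each maximizes her expected total earnings. We assume one of the following.
\begin{itemize}
\item[(I)] \emph{Instantaneous impact.} The set $\Z$ is a singleton. The profits may depend on the joint regime in any way.
\item[(M)] \emph{Monotone impact.} The sets $\Z$ and $\A_k$ are partially ordered, and each $\A_k$ has a greatest element. The map $f$ is nondecreasing in $(z,u)$, and $\pi_k$ is nonincreasing in $(z,u_{-k})$.
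\end{itemize}

\begin{rem}
In \cite{Lud}, the logarithm of the allowance price is an exogenous process plus a geometrically weighted sum of past production effects. Suppose the weights are nonnegative, the sum is cut at a fixed lag, and profits are truncated and rescaled. Then (M) holds, since emissions raise allowance prices and lower profits. The version with infinitely many lags is not covered here.
\end{rem}

\subsection{Correlated Equilibria}
At each date a \emph{mediator} privately recommends a regime to every producer. It may use the public history, its own earlier recommendations and private randomization.

\begin{deff}\label{def:ce}
A mediator is a correlated $\eps$-equilibrium from a given initial state if no producer can gain more than $\eps$ by replacing obedience with another strategy while the others obey. The deviation may depend on the public history and on all recommendations she has received.
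\end{deff}

This is the extensive-form notion; compare \cite{SV}. It is weaker than the Markovian notion in \cite{Lud}, because the mediator has memory and incentives are not required to hold after a deviation.

\section{The Single Producer Problem}\label{sec:single}
We build the algorithm in several steps. Section \ref{sec:stages} explains how simulations are nested, and Section \ref{sec:stopping} treats optimal stopping. Section \ref{sec:tolls} contains the reduction in the number of regimes. Section \ref{sec:recursion} completes the induction.

A problem has \emph{size} $N$ if its horizon, number of actions and absolute rewards are at most $N$. Put $L=\log N$. A \emph{solver} with tolerance $\delta$ returns a given quantity within $\delta$ with probability at least $3/4$. Its \emph{exponent} is the logarithm of its cost. We prove the following two statements for $n\ge1$, for every market and every initial state and regime.
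\begin{itemize}
\item[$\mathbf C(n)$:] Values of conservative problems with $n$ regimes and size $N$ have a solver with tolerance $1/N$ and exponent $O(L^{4n})$.
\item[$\mathbf G(n)$:] The same holds for general problems, with exponent $O(L^{4n+1})$.
\end{itemize}
Implied constants may depend on $n$ only, and we may take $N$ large in terms of $n$. Replacing $N$ by a fixed power changes only the constants. Thus both statements allow size $N^{O(1)}$ and tolerance $N^{-O(1)}$. They also apply to $Q$, which is the value of a problem whose first action is prescribed. We number dates so that the starting date is $0$.

\subsection{Nested Simulation}\label{sec:stages}
A \emph{stage} extends the market chain by attaching a \emph{label} to each date. The label is computed from the current state and earlier labels, using $N^{O(1)}$ operations and \emph{queries}. A query asks for a function of the current state of the chain being extended, such as a conditional expectation or the value of a switching problem. It is answered by a rule that may use fresh randomness but is \emph{always} within the stated tolerance.

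The extended chain, which includes all labels so far, is again an uncontrolled Markov chain. The next stage treats it as the market. Given the old state, the new labels are independent of the future of the old chain. Therefore an extension does not change conditional expectations of previously defined variables. By \eqref{eq:bellman}, it does not change the values of previously defined problems either. We keep the notation $\E_t$ in every extension, and $\E$ averages over the labels at date $0$ as well.

Consider a path functional that is bounded by $N^{O(1)}$ and evaluated in $N^{O(1)}$ operations. Ordinary Monte Carlo solves for its conditional or unconditional expectation with tolerance $\delta\le1$ and exponent $O(L+\log(1/\delta))$.

\begin{lemm}\label{lem:compose}
Consider finitely many stages, and suppose that the queries at stage $j$ have solvers with exponent at most $s_j$, counting each draw from the chain being extended as one unit. Suppose that the last label at date $0$ is within $\delta$ of a number $v$ for all admissible answering rules. Then $v$ has a solver with tolerance $\delta$ and exponent
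\[
s=\sum_j\bigl(s_j+O(L)\bigr),
\]
provided that $s\le N/16$.
\end{lemm}
\begin{proof}
Answer each query by the median of $N$ independent runs of its solver. Stage $j$ then multiplies the cost of generating one date of the chain by at most $N^{O(1)}e^{s_j}$. This gives total cost at most $e^s$. We abort a run that exceeds this bound.

Define an ideal computation, stage by stage, in the same way, except that an inaccurate median is replaced by the true answer. This gives admissible answering rules, so its output is correct. Every solver in it is run on an exact simulator of the preceding ideal chain. By Hoeffding's inequality, each median needs replacement with conditional probability at most $e^{-N/8}$. With the same random numbers, the real and ideal computations agree until the first replacement. They differ with probability at most $e^{s-N/8}\le1/4$.
\end{proof}

In all applications $s$ is polynomial in $L$, so the proviso holds. We can now treat queries as surely accurate and add the exponents of successive stages.

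\subsection{Optimal Stopping}\label{sec:stopping}
We need the following bound as a tool. The iteration is that of \cite{CG}. Measuring progress by a prophet inequality follows an idea of \cite{GC}.

\begin{lemm}\label{lem:stop}
Let $g_t=g(X_t)$ satisfy $|g_t|\le N$, with $T\le N$. Its Snell envelope $Z$ has a solver with tolerance $1/N$ and exponent $O(L^3)$.
\end{lemm}
\begin{proof}
Let $W\ge g$ be a supermartingale with $W_T=g_T$. Define
\[
U_t=W_t-g_t,\qquad d_t=W_t-\E_tW_{t+1},\qquad
R_t=\min_{t\le s\le T}\Bigl(U_s+\sum_{t\le u<s}d_u\Bigr),
\]
and put $W'_t=W_t-\E_tR_t$. Since $0\le R_t\le U_t$ and $R_t\le d_t+R_{t+1}$, the process $W'$ is a supermartingale with $g\le W'\le W$. In particular $W'\ge Z$.

Suppose $W-Z\le h$ everywhere. Let $\sigma$ be the first $s\ge t$ at which $U_s\le h/4$ or $d_t+\cdots+d_s>h/4$. Then $\sigma\le T$. Since $Z$ is a supermartingale and $W-Z\le U$,
\[
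W_t-Z_t\le\E_t\Bigl[\sum_{t\le u<\sigma}d_u+W_\sigma-Z_\sigma\Bigr]
\le \frac h2+h\,\PP_t(U_\sigma>h/4).
\]
On $\{U_\sigma>h/4\}$ every term in the minimum defining $R_t$ exceeds $h/4$. Hence $W_t-Z_t\le h/2+4\E_tR_t$, and
\[
W'_t-Z_t\le\tfrac34(W_t-Z_t)+\tfrac18h\le\tfrac78h.
\]
Start from $W_t=\E_t\max_{s\ge t}g_s$. All iterates are bounded by $N$, and $O(L)$ iterations give error at most $1/(2N)$.

Given labels within $\delta$ of $W$, one Monte Carlo stage gives labels within $2\delta$ of $\E_tW_{t+1}$. A second gives labels within $O(N\delta)$ of $W'$. Tolerances of at least $N^{-O(L)}$ therefore suffice throughout. There are $O(L)$ stages, each with exponent $O(L^2)$, and Lemma \ref{lem:compose} applies.
\end{proof}

\subsection{Tolls on Excursions}\label{sec:tolls}
Fix a problem with $n$ regimes and initial regime $i_0$, and put $v=\E V_0(i_0)$. A \emph{track} is a strategy that never reaches $\dagger$ and whose regime $\rho_t$ and action $\alpha_t$ are recorded in the market state at date $t$. Thus $\rho_0=i_0$ and $\rho_{t+1}=F(X_{t+1},\rho_t,\alpha_t)$. Write $r^\rho_t$ for its rewards and $c^*_t$ for its regrets. By \eqref{eq:regret}, its \emph{gap} is
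\[
\Gamma\triangleq v-\E\sum_{t<T}r^\rho_t=\E\sum_{t<T}c^*_t.
\]
The algorithm knows neither $c^*$ nor $\Gamma$.

\begin{lemm}\label{lem:tolls}
Assume $n=1$ or $\mathbf G(n-1)$. Consider a problem with $n$ regimes and size $N^{O(1)}$, together with a track of gap $\Gamma$. Let $\eta$ be a fixed negative power of $N$. The following can be done by stages whose queries have exponent $O(L^{4n-3})$.
\begin{itemize}
\item[(a)] In $O(L)$ stages one can record a strategy whose expected reward exceeds that of the track by at least $(\Gamma-4T\eta)/J$, where $J=O(L)$ does not depend on the track.
\item[(b)] For a fixed $\theta\in(0,1]$, in $O_\theta(L^2)$ stages one can compute $v$ within $7\theta\Gamma+5T\eta$.
\end{itemize}
\end{lemm}

\begin{proof}
\emph{Step 1: excursions.}
An \emph{excursion} from date $s$ is a strategy started in regime $\rho_s$. It runs until the first date $m>s$ at which its regime equals $\rho_m$, with $m=T$ if there is no such date. It \emph{covers} the dates $s\le t<m$. In particular, an excursion that reaches $\dagger$ covers all remaining dates. Its \emph{gain} is $\sum_{s\le t<m}(r_t-r^\rho_t)$.

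The excursion and the track have the same value of $V$ at both ends. Subtracting the two instances of \eqref{eq:regret} gives
\begin{equation}\label{eq:gain}
\E_s\sum_{s\le t<m}(r_t-r^\rho_t)
=\E_s\sum_{s\le t<m}(c^*_t-\Delta_t)
\le\E_s\sum_{s\le t<m}c^*_t.
\end{equation}

For adapted \emph{tolls} $c_t>0$, define the best net profit from an excursion,
\[
\varphi_s(c)=\max\E_s\sum_{s\le t<m}(r_t-r^\rho_t-c_t).
\]
Raising tolls cannot increase $\varphi_s$. This remains true when the new tolls depend on new labels, because those labels do not change the old value. Every strategy started at $i_0$ splits into at most $T$ consecutive excursions; a step along the track is an excursion of length one. Applying this to an optimal strategy, we obtain
\begin{equation}\label{eq:certificate}
\varphi_s(c)\le3\eta\text{ a.s. for all }s
\quad\Longrightarrow\quad
\Gamma\le\E\sum_{t<T}c_t+3T\eta.
\end{equation}

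Let $R\ge1$, $R=N^{O(1)}$, bound the absolute rewards. Gains and regrets are at most $2TR$. We keep all tolls on the ladder
\[
\eta,\ \eta(1+\theta),\ \ldots,\ \eta(1+\theta)^J,
\]
where $J\ge1$ is the least integer for which the top rung is at least $2TR$. Thus $J=O_\theta(L)$. Initially all tolls equal $\eta$. For part (a) we take $\theta=1$.

\smallskip
\emph{Step 2: excursions need one regime fewer.}
Include the track and the tolls in the market. After its first step, an unfinished excursion that has not exited lies in $[n]\setminus\{\rho_t\}$. Identify this set with $[n-1]$. Treat a return to the track as an exit with no further reward. If the excursion reaches the original state $\dagger$ at date $t$, let it exit with the lump sum
\[
-\E_t\sum_{t\le u<T}(r^\rho_u+c_u).
\]
This expresses $\varphi_s(c)$ as the value of a problem with $n-1$ regimes and size $N^{O(1)}$. When $n=1$ the problem ends after one step, so its $Q$-values are ordinary expectations.

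Put $\delta=\eta/(2T+2)$. One stage supplies the lump sums within $\delta$, which changes the expected reward of any excursion by at most $\delta$. In a second stage we query the $Q$-values of the perturbed problem within $\delta$. These queries have exponent $O(L^{4n-3})$. They give an estimate $\hat\varphi_s$ within $\eta$ of $\varphi_s(c)$. Choosing the largest estimated $Q$-value has regret at most $2\delta$ at every date in the perturbed problem. The resulting excursion therefore has true expected net profit at least $\varphi_s(c)-\eta$. Since the query errors are bounded surely, this holds conditionally on all labels up to date $s$.

\smallskip
\emph{Step 3: one round.}
Define a \emph{greedy strategy} as follows. Whenever no excursion is in progress, it starts the excursion of Step 2 if $\hat\varphi_s\ge2\eta$, and otherwise follows the track for one step. Record this strategy in the second stage of Step 2. Let $E$ be the set of dates covered by the excursions it starts. Whether $t\in E$ is known at date $t$.

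Each of these excursions has nonnegative expected net profit. If $G$ is the expected reward of the greedy strategy minus that of the track, then \eqref{eq:gain} gives
\begin{equation}\label{eq:sandwich}
\E\sum_{t\in E}c_t\le G\le\E\sum_{t\in E}c^*_t.
\end{equation}
Now raise the toll of each date in $E$ by one rung, unless it is already at the top. This completes a \emph{round}, which takes two stages.

\smallskip
\emph{Step 4: one phase.}
A \emph{phase} consists of $J$ rounds. We claim that $\varphi_s\le3\eta$ for all $s$ at the end of a phase. Suppose that $\varphi_s>3\eta$ at the end. By monotonicity the same was true in every round. Date $s$ was then covered in every round: either an earlier excursion was still in progress, or a new one was started. Its toll has consequently reached the top rung. This toll alone is at least any possible gain, so $\varphi_s\le0$, a contradiction.

Let $B_p$ be the expected sum of the tolls at the end of phase $p$. By \eqref{eq:certificate},
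\begin{equation}\label{eq:billlower}
B_p\ge\Gamma-3T\eta.
\end{equation}
If $\theta=1$, the first inequality in \eqref{eq:sandwich} shows that a round raises the expected sum of tolls by at most $G$. Thus $B_1\le T\eta+G_1+\cdots+G_J$, where $G_j$ refers to round $j$. Choose one of the $J$ greedy strategies uniformly at date $0$. Together with \eqref{eq:billlower}, this proves (a).

\smallskip
\emph{Step 5: an accurate value.}
Run $P=\lceil J/\theta\rceil$ phases. After each, lower every toll by one rung, unless it is at the bottom. Consider the potential
\[
\Psi(c)=\E\sum_{t<T}\Bigl(c_t-(1+\theta)c^*_t\log\frac{c_t}{\eta}\Bigr).
\]
It starts at $T\eta$ and is always at least $-(1+\theta)\theta J\Gamma$.

Since $(1+\theta)\log(1+\theta)\ge\theta$, raising a toll changes its summand by at most $\theta(c_t-c^*_t)$. By \eqref{eq:sandwich}, the expected sum of $c_t-c^*_t$ over $E$ is nonpositive. This remains so after we omit the dates at the top rung, where $c_t\ge c^*_t$. Hence a round does not increase $\Psi$.

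The lowering step changes each summand by at most
\[
-\frac{\theta}{1+\theta}(c_t-\eta)+(1+\theta)\theta c^*_t,
\]
including at the bottom rung. Summing over the phases yields
\[
\frac{\theta}{1+\theta}\sum_{p=1}^P(B_p-T\eta)
\le T\eta+(1+\theta)\theta(P+J)\Gamma.
\]
Since $\theta P\ge J\ge1$, it follows that
\[
\min_p B_p\le(1+\theta)^3\Gamma+3T\eta\le(1+7\theta)\Gamma+3T\eta.
\]
By this and \eqref{eq:billlower}, the number $\E\sum_t r^\rho_t+\min_pB_p$ is within $7\theta\Gamma+3T\eta$ of $v$. A last stage estimates each of these expectations within $\eta$. This proves (b).
\end{proof}

\subsection{Recursive Construction}\label{sec:recursion}
In a conservative problem every recorded strategy is a track, so part (a) can be repeated.

\begin{prop}\label{prop:cons}
If $n=1$ or $\mathbf G(n-1)$ holds, then $\mathbf C(n)$ holds.
\end{prop}
\begin{proof}
Take $\eta=N^{-3}$ and start from any track. Its gap is at most $2N^2$. Lemma \ref{lem:tolls}(a) replaces a track of gap $\Gamma$ by one whose gap $\Gamma'$ satisfies
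\[
\Gamma'-4T\eta\le(1-1/J)(\Gamma-4T\eta).
\]
After $O(L^2)$ repetitions the gap is at most $5T\eta$. Estimate the expected reward of this track within $\eta$. We have used $O(L^3)$ stages of exponent $O(L^{4n-3})$, and Lemma \ref{lem:compose} concludes the proof.
\end{proof}

The excursion problems have exits, so the induction also requires $\mathbf G(n)$. Now a good strategy may exit early and cannot serve as a track. Instead, we use a rough value function to create artificial moves that keep a track alive. Such a track may lose a great deal over the full horizon, but it loses little during the lifetime of an optimal strategy.

\begin{prop}\label{prop:general}
If $n=1$ or $\mathbf G(n-1)$ holds, then $\mathbf G(n)$ holds.
\end{prop}
\begin{proof}
Fix a problem with $n$ regimes and size $N$. Suppose its values at all states have a solver with tolerance $h\in[1/N,N^2]$ and exponent $s$. We construct one with tolerance $h/2$ and exponent $s+O(L^{4n})$. This suffices: the estimate zero has tolerance $N^2$, and $O(L)$ halvings reach $1/N$.

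Fix the initial state and regime $i_0$. Take $\eta=N^{-3}$, so that $T\eta\le h/100$. In the first stage, attach labels $W_t(i)$ with $|W_t(i)-V_t(i)|\le h$ for all $i\in[n]$. This is the only stage that uses the given solver.

\smallskip
\emph{Step 1: a conservative problem.}
In regime $i$, let the producer choose a pair $(j,a)$. She first jumps to $j$, receiving
\[
W_t(i)-W_t(j)-2h\quad\text{if }j\ne i,
\]
and nothing if $j=i$. She then takes the original action $a$ in regime $j$ and receives its reward. If this leads to $\dagger$, she is instead placed in regime $1$ and pays $W_{t+1}(1)+h$. Denote the total one-period reward by $\tilde r_t$, the next regime by $i'$, and the value of this conservative problem by $\tilde V$.

Measure the \emph{loss} of the move against the original value:
\[
\ell_t(i;j,a)=V_t(i)-\E_t\bigl[\tilde r_t+V_{t+1}(i')\bigr].
\]
Expanding the definitions, we find
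\begin{align*}
\ell_t(i;j,a)={}&1_{\{j\ne i\}}\bigl(V_t(i)-W_t(i)-V_t(j)+W_t(j)+2h\bigr)
+\bigl(V_t(j)-Q_t(j,a)\bigr)\\
&+\E_t\bigl[1_{\{F(X_{t+1},j,a)=\dagger\}}\bigl(W_{t+1}(1)+h-V_{t+1}(1)\bigr)\bigr].
\end{align*}
All three terms are nonnegative. The first is at most $4h$, and the last is at most $2h$ times the conditional probability of exit. The difference $D=V-\tilde V$ is the least expected total loss. Only the first term depends on $i$, and the next regime does not depend on $i$. Therefore
\begin{equation}\label{eq:spread}
|D_t(i)-D_t(j)|\le4h\qquad\text{for all }i,j\in[n].
\end{equation}

By Proposition \ref{prop:cons}, one stage of exponent $O(L^{4n})$ records a track $\rho$ whose regret in the conservative problem is at most $\eta$ at every date. From now on, $\tilde r_t$ and $\ell_t$ denote its rewards and losses.

Fix an optimal strategy for the original problem, and let $\zeta$ be the date at which it reaches $\dagger$, or $T$ if it never does. In the conservative problem this strategy has expected total loss at most $2h$ before $\zeta$. If $I$ is its regime there at date $\zeta$, then
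\[
\E D_0(i_0)\le2h+\E D_\zeta(I).
\]
On the other hand, the regret bound for the track says that $\ell_t+\E_tD_{t+1}(\rho_{t+1})\le D_t(\rho_t)+\eta$. Hence
\[
\E\Bigl[\sum_{t<\zeta}\ell_t+D_\zeta(\rho_\zeta)\Bigr]\le\E D_0(i_0)+T\eta.
\]
Combining these inequalities with \eqref{eq:spread} gives
\begin{equation}\label{eq:lifetime}
\E\sum_{t<\zeta}\ell_t\le7h.
\end{equation}

\smallskip
\emph{Step 2: an observable horizon.}
Neither $\ell$ nor $\zeta$ is known to the algorithm. However,
\[
Y_t=V_t(\rho_t)+\sum_{u<t}\tilde r_u
\]
is a supermartingale with $Y_t-\E_tY_{t+1}=\ell_t$. The observable process $W_t(\rho_t)-h+\sum_{u<t}\tilde r_u$ lies between $Y_t-2h$ and $Y_t$, and so does its Snell envelope $Z$. Put $b_t=Z_t-\E_tZ_{t+1}\ge0$. For any stopping time $\sigma\le T$, in this or a later extension,
\begin{equation}\label{eq:proxy}
\Bigl|\E\sum_{t<\sigma}(b_t-\ell_t)\Bigr|\le2h.
\end{equation}
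By Lemma \ref{lem:stop}, two stages of exponent $O(L^3)$ provide labels $\hat b_t\ge0$ within $\eta$ of $b_t$. Let $\tau$ be the first $t<T$ with $\hat b_0+\cdots+\hat b_t>100h$, or $T$ if there is none.

By \eqref{eq:lifetime} and \eqref{eq:proxy}, we have $\E\sum_{t<\zeta}\hat b_t\le10h$. Markov's inequality, and then \eqref{eq:proxy} with $\sigma=\tau$, give
\begin{equation}\label{eq:horizon}
\PP(\tau<\zeta)\le\frac1{10},\qquad \E\sum_{t<\tau}\ell_t\le103h.
\end{equation}

\smallskip
\emph{Step 3: a truncated problem with a good track.}
Modify the original problem in two ways. Before $\tau$, add in regime $\rho_t$ an action that pays $\tilde r_t$ and leads to $\rho_{t+1}$. If $\tau<T$, a producer in regime $i\in[n]$ at date $\tau$ receives $W_\tau(i)-h$ and then stays in that regime with no further reward. Let $v'$ be the expected initial value of this problem.

The added action has nonnegative loss, and the final payment lies in $[V_\tau(i)-2h,V_\tau(i)]$. Backward induction therefore gives $v'\le V_0(i_0)$. Using the original optimal strategy until $\tau$ gives
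\[
v'\ge V_0(i_0)-2h\,\PP(\tau<\zeta)\ge V_0(i_0)-h/5.
\]
Taking the added action at every date before $\tau$ defines a track. Its expected reward is at least $\E Y_\tau-2h$, so by \eqref{eq:horizon} its gap is at most $105h$. Apply Lemma \ref{lem:tolls}(b) with $\theta=10^{-4}$. The result differs from $V_0(i_0)$ by at most
\[
h/5+735\cdot10^{-4}h+5T\eta<h/2.
\]
By Lemma \ref{lem:compose}, the new exponent is
\[
s+O(L^{4n})+O(L^3)+O(L^2\cdot L^{4n-3})=s+O(L^{4n}).\qedhere
\]
\end{proof}

We arrive at the main result.

\begin{thm}\label{thm:main}
For each $q\ge1$ there is a constant $C_q$ with the following property. Consider a conservative switching problem in an arbitrary exogenous market, with $q$ regimes, $A$ actions, horizon $T$ and rewards bounded in absolute value by $R\ge1$. For $\eps,\beta\in(0,1/2]$ put
\[
\mathcal C=\exp\bigl(C_q\log^{4q}(TAR/\eps)\bigr).
\]
\begin{itemize}
\item[(a)] The value at any state can be computed within $\eps$, with probability at least $1-\beta$, at cost at most $\mathcal C\log(1/\beta)$.
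\item[(b)] There is a randomized strategy whose expected reward is within $\eps$ of the value and whose decisions along any path have total cost at most $\mathcal C$.
\end{itemize}
For problems with exits, the same holds with $4q+1$ in place of $4q$.
\end{thm}
\begin{proof}
Propositions \ref{prop:cons} and \ref{prop:general} give $\mathbf C(q)$ and $\mathbf G(q)$ by induction. Take $N\ge TAR/\eps$, as small as is allowed for this $q$. The median of $O(\log(1/\beta))$ runs gives (a).

For (b), estimate every $Q$-value at the current state within $\eps/(4T)$, with failure probability at most $\eps/(4AT^2R)$. Choose the largest estimate. Since regret never exceeds $2TR$, its conditional expectation is at most $\eps/T$ at each date. Now apply \eqref{eq:regret} and enlarge $C_q$.
\end{proof}

\section{Correlated Equilibria of the Switching Game}\label{sec:game}
We return to the game of Section \ref{sec:gamemodel}. The link with Theorem \ref{thm:main} is that a producer's minmax value does not involve her rivals' switching costs. Their previous regimes therefore drop out of its state. The passage from minmax values to equilibrium follows \cite{SV}.

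\begin{thm}\label{thm:game}
Assume \textup{(I)} or \textup{(M)}, and put $q=|\Z|\max_k|\A_k|$ and $A=\prod_k|\A_k|$. For every initial state and $\eps\in(0,1/2]$ there is a correlated $\eps$-equilibrium, in the sense of Definition \ref{def:ce}, whose mediator has total cost at most
\[
A^{c}\exp\bigl(C'_q\log^{4q}(T/\eps)\bigr).
\]
Here $c$ is an absolute constant and $C'_q$ depends only on $q$.
\end{thm}
\begin{proof}
\emph{Step 1: minmax values.}
For a function $H$ of the joint regime, let
\[
\val_k H=\max_{\mu}\min_{u_{-k}}\sum_{u_k}\mu(u_k)H(u_k,u_{-k}),
\]
where $\mu$ ranges over probability distributions on $\A_k$. Define $v_k=0$ at date $T$. At an earlier state $x$, with impact $z$ and previous own regime $j$, set $v_k(x,z,j)=\val_kH_k$, where
\[
H_k(u)=\pi_k(x,z,u)-K_k(x,j,u_k)
+\E\bigl[v_k(X_{t+1},f(x,z,u),u_k)\mid X_t=x\bigr].
\]
Note that $|H_k|\le2T$.

Under (M), backward induction shows that $v_k$ is nonincreasing in $z$. For every $u_k$, the minimum over $u_{-k}$ is attained at the rivals' greatest regimes. Thus $v_k$ is the value of a conservative problem with regimes $\Z\times\A_k$.

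Under (I), only $\pi_k$ depends on $u_{-k}$. Hence $v_k$ is the value of a conservative problem whose action is $\mu$, whose next regime has law $\mu$, and whose reward is
\[
\min_{u_{-k}}\sum_{u_k}\mu(u_k)\bigl(\pi_k(x,z,u)-K_k(x,j,u_k)\bigr).
\]
Restricting $\mu$ to a grid of $\ell^1$-mesh $\delta$ changes the value by at most $2T^2\delta$. The grid needs $O_q(\delta^{-q})$ points, and one reward is evaluated in $O(A)$ operations.

In both cases Theorem \ref{thm:main} applies. It also estimates the at most $q$ continuation values appearing in $H_k$, by prescribing the first transition. Use a failure probability that is polynomially small in $T/\eps$, and clip the estimates to their known range. Within the stated cost, the mediator can then compute at each date fresh estimates $\hat H_k$ such that, conditionally on the entire past,
\begin{equation}\label{eq:matrixerror}
\E\max_u|\hat H_k(u)-H_k(u)|\le e\triangleq\frac{\eps}{6T}
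\qquad\text{for every }k.
\end{equation}
We may round the entries to $O(\log(T/\eps))$ bits. The linear programs below then have cost polynomial in $A$ and $\log(T/\eps)$.

\smallskip
\emph{Step 2: the mediator.}
As long as everyone has obeyed, the mediator draws its recommendations from a correlated equilibrium of the one-period game $(\hat H_k)_k$. Suppose producer $k$ is the first to disobey, with ties broken by index. At each later date the mediator draws the others' recommendations from a distribution on $u_{-k}$ that holds her to $\val_k\hat H_k$. Such a distribution exists by the minimax theorem. She herself receives a fixed recommendation.

A correlated equilibrium of the estimated game gives producer $k$ at least $\val_k\hat H_k$. By \eqref{eq:matrixerror}, the conditional expectation of $H_k(u)$ under obedience is at least $v_k-2e$. Summing over dates, her expected continuation payoff from the start of any date, if everyone has obeyed and continues to do so, is at least $v_k-2Te$. During her punishment, her choice is conditionally independent of the mediator's fresh estimates and draw. The same summation bounds her continuation payoff by $v_k+2Te$, whatever she does.

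\smallskip
\emph{Step 3: deviations.}
Fix a strategy of producer $k$. Couple it with obedient play until her first disobedience $\sigma$. At date $t$, write $u$ for the recommended profile and $u'_k$ for her choice. By Step 2 her expected gain is at most
\[
4Te+\sum_{t<T}\E\bigl[1_{\{\sigma\ge t\}}\bigl(H_k(u'_k,u_{-k})-H_k(u)\bigr)\bigr],
\]
since the difference in parentheses vanishes before $\sigma$. Given the past, her own randomization and the current estimated game, $u'_k$ is a function of $u_k$. The correlated equilibrium inequalities make each expectation nonpositive when $H_k$ is replaced by $\hat H_k$. This replacement changes it by at most $2e$. Her total gain is at most $6Te=\eps$.
\end{proof}

\section{Dependence on the Number of Regimes}\label{sec:lower}
Ordinary dynamic programming on a finite market has cost polynomial in the number of regimes. The next result shows that dimension-free simulation behaves differently, even with the dynamics and switching costs known. Its proof hides a target by a recursive form of linear secret sharing, in the spirit of \cite{Shamir}.

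\begin{thm}\label{thm:lower}
Let $p$ be prime and $0<\eps<\frac12(1-1/p)^{T-1}$. Consider classical switching problems with $p^2$ regimes, horizon $T$, and profits and switching costs in $\{0,1\}$. Any algorithm that computes the value of every such problem within $\eps$, with probability at least $3/4$, has cost at least $2^{T-1}$.
\end{thm}
\begin{proof}
The regimes are the points of $\mathbb F_p^2$, and the producer starts at $0$. The market reveals lines $\lambda_0,\lambda_1,\ldots$ through the origin. The line $\lambda_0$ is fixed, and $\lambda_{t+1}$ is uniform among the $p$ lines different from $\lambda_t$. At date $t$, a switch from $i$ to $j$ is free if $j-i\in\lambda_t$, and otherwise costs one.

The histories $w=(\lambda_0,\ldots,\lambda_t)$ with $t<T$ form a tree. Give each node a target
\[
y(w)=y(\text{parent of }w)+\xi(w),
\]
where the $\xi(w)$ are independent and uniform on the last line of $w$. For the root, the parent's target is a parameter $y_*$. These choices are made once and define a random problem instance. The only profit occurs at date $T-1$; it is one if the chosen regime equals the target of the current leaf.

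If $y_*=0$, the producer can follow the targets for free, and the value is one. Now fix $y_*\notin\lambda_0$. A paid switch cannot help, since the total profit is at most one. After a free move at date $0$, the difference between regime and target is nonzero. At each later date a nonzero difference can be removed for free only if it lies on the new line. This has conditional probability at most $1/p$. The value is therefore at most $1-(1-1/p)^{T-1}$. The algorithm must distinguish the two choices of $y_*$.

We claim that the targets of fewer than $2^d$ leaves below a node $w$ of height $d$ have a joint law that does not depend on the target of the parent of $w$. For $d=0$ the set is empty. For $d\ge1$, at most one child $w'$ has $2^{d-1}$ or more of the selected leaves below it. By induction and conditional independence of the subtrees, the targets selected below the other children have a fixed law and are independent of $y(w)$ and of the subtree of $w'$. Moreover, the last lines of $w$ and $w'$ are distinct. Thus $\xi(w)+\xi(w')$ is uniform on $\mathbb F_p^2$, and so is $y(w')$, whatever the parent's target. This proves the claim.

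An evaluation of the profit reveals at most one leaf target, and no other operation reveals any. Fix the random numbers used by the algorithm and the simulator. The probability of any transcript with fewer than $2^{T-1}$ evaluations is then determined by the joint law of the leaves named in it. By the claim, it is the same for both choices of $y_*$. The output therefore has the same law in both cases, and cannot be correct with probability $3/4$ in both.
\end{proof}

A prime $p$ between $2T$ and $4T$ gives a lower bound of $2^{T-1}$ for $\eps=1/4$ and at most $16T^2$ regimes. For fixed $p$ and $\eps<1/3$, the choice $T-1=\lfloor\frac p2\log\frac1{3\eps}\rfloor$ gives a lower bound of $\frac12(3\eps)^{-p/3}$. So even a polynomial bound for fixed $q$ would need degree at least of order $\sqrt q$.

\begin{rem}
Exogeneity is needed as well. If the market may record the producer's actions, a profit can be hidden behind one of $2^T$ action sequences, already with two regimes. This is the familiar obstruction of \cite{KMN}.
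\end{rem}

\section{Conclusion}\label{sec:conclusion}
With an exogenous market, bounded payoffs and a fixed number of regimes, optimal switching can be solved by simulation at quasi-polynomial cost in any dimension. Neither the number of switches nor the size of the switching costs needs a further restriction. Under instantaneous or monotone finite-state price impact, a mediator can implement a correlated $\eps$-equilibrium at a comparable cost.

\subsection{Further Extensions}
We do not know whether a polynomial bound holds for every fixed $q$. There is a wide gap between Theorems \ref{thm:main} and \ref{thm:lower}, and we have not tried to optimize the power $4q$.

A second question concerns finite-state price impact without monotonicity. The minmax value is then that of a zero-sum game in which both sides control the transitions. The two inequalities in \eqref{eq:sandwich} would refer to different replies of the opponent, and our proof does not apply. Finally, Theorem \ref{thm:game} produces one equilibrium. It does not find the equilibrium that is best for a given regulatory objective, such as total emissions.

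\appendix
\section*{Appendix: The Toll Algorithm}
Algorithm \ref{alg:tolls} summarizes Lemma \ref{lem:tolls}. Each assignment defines a process that is generated on demand along simulated paths, as in Lemma \ref{lem:compose}.

\begin{algorithm}[H]
\caption{Valuing a switching problem from a track}\label{alg:tolls}
\begin{algorithmic}
\REQUIRE Track $(\rho,\alpha)$; parameters $\eta,\theta,J$; solver for one regime fewer
\STATE Set $c_t\leftarrow\eta$ for all $t<T$
\FOR{$p=1,\ldots,\lceil J/\theta\rceil$}
  \FOR{$j=1,\ldots,J$}
    \STATE Estimate the best excursions and their net profits $\hat\varphi_s$ under the tolls $c$
    \STATE Follow the track, starting an excursion whenever none is in progress and $\hat\varphi_s\ge2\eta$
    \STATE On covered dates set $c_t\leftarrow\min\{(1+\theta)c_t,\ \eta(1+\theta)^J\}$
  \ENDFOR
  \STATE Estimate $B_p=\E\sum_t c_t$
  \STATE On all dates set $c_t\leftarrow\max\{c_t/(1+\theta),\ \eta\}$
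\ENDFOR
\RETURN The estimate of $\E\sum_t r^\rho_t+\min_pB_p$
\end{algorithmic}
\end{algorithm}

\end{document}
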